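# Exact Evaluation of Minimum Cut Capacity Distributions of Weighted Erdős–Rényi Graphs and Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates that a network can deliver are governed by its minimum cuts. For a random network of finite size, their distribution is usually bounded or simulated. In this paper we determine it exactly for Erdős–Rényi ensembles with $k$ vertices, $n$ edges and independent, identically distributed weights in $\{1,\dots,q\}$. For undirected graphs, we obtain the probability that every vertex can receive its own prescribed flow, of value at most $\delta$, from a source. This includes multicast with any number of sinks and relays. For directed and oriented graphs, we obtain the probability that the $s$-$t$, broadcast or global minimum cut capacity is at least $\delta$. All these probabilities are computable in polynomial time for each fixed $\delta$. In particular, labeled $\delta$-edge-connected graphs, $\delta$-arc-strong digraphs and $\delta$-arc-strong tournaments can be counted in polynomial time for each fixed $\delta$. The time improves to $2^{O(\delta)}k^{O(1)}$ for undirected multicast, and to $2^{O(\sqrt\delta)}k^{O(1)}$ for the $s$-$t$ and broadcast capacities in the directed ensemble. When $qn=O(k\log k)$, the whole distribution of the undirected global minimum cut is therefore computable in polynomial time.

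## I. Introduction

With network coding, a source can multicast at a rate equal to the smallest of its maximum flows to the sinks [2]. If links appear at random and have random capacities, this rate is a random variable. A designer then needs the probability that it reaches a required value $\delta$ in a network of a given size.

Karger [3] and Ramamoorthy et al. [4] proved concentration results for cuts in large random networks. For arbitrary networks, randomized approximation schemes were recently found for two-terminal reliability [5] and for linkage probabilities [6]. Wadayama and Fujii [1] considered a finite weighted Erdős–Rényi ensemble and the *accumulate distribution* $\Pr[\lambda(G)\ge\delta]$ of its minimum cut capacity. They bounded it from below by computing the expected number of light cuts.

An exact answer requires solving an enumeration problem, since with unit weights it gives the number of $\delta$-edge-connected graphs. Such counts are known for connected graphs [7], bridgeless graphs [8] and 3-edge-connected graphs [9], and for strongly connected digraphs [10] and tournaments [11]. They rely on decompositions that are special to small connectivity. We know of no published polynomial-time count for $\delta\ge4$ in the undirected case, or for $\delta$-arc-strong digraphs with $\delta\ge2$.

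In this paper we give one formula that is valid for every $\delta$. For undirected graphs it gives the joint accumulate distribution of the maximum flows from a source to all other vertices. For directed and oriented graphs it covers the $s$-$t$, broadcast and global minimum cuts. We then show that it can be evaluated in polynomial time for fixed $\delta$. For undirected multicast, and for $s$-$t$ and broadcast in the directed ensemble, the degree of the polynomial does not depend on $\delta$.

The approach rests on a closure property: a connected union of minimal violated cuts is again violated. Inclusion–exclusion then relates two unknown generating functions. One contains only monomials that describe violated cuts, and the other contains none. These two conditions determine both functions.

Several tools are borrowed. Uncrossing of minimal cuts is standard in connectivity augmentation [12], and grouping an inclusion–exclusion sum into connected families is the cluster method [13]. Taking the logarithm of an edge enumerator, and reducing to a finite differential system, are used in counting regular graphs [14], [15]. Deformation to a diagonal polynomial is used in point counting [16]. For undirected graphs with equal demands, our equation is a relative of the Legendre transforms that remove reducible diagrams in field theory [17]–[19], and we do not claim that idea. The contributions here are the treatment of relays, unequal demands and directed cuts, and the complexity bounds.

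## II. Preliminaries

This section defines the ensembles and the events of interest. It then proves the closure property.

### A. Notation and definitions

The set of integers from $i$ to $j$ is written $[i,j]$, and $[y^n]Z$ is the coefficient of $y^n$ in $Z$. For a vector $\alpha$ of non-negative integers, we write $|\alpha|=\sum\alpha_i$, $\alpha!=\prod\alpha_i!$ and $\phi^\alpha=\prod\phi_i^{\alpha_i}$.

Let $V$ be a set of $k\ge2$ labeled vertices with a source $s$. A *network* $G$ assigns a capacity $w(u,v)\in\mathbb Z_{\ge0}$ to each ordered pair of distinct vertices. It is *undirected* if $w(u,v)=w(v,u)$ for all pairs, so an undirected edge is a full-duplex link. For $X\subseteq V$, put
$$d^-(X)=\sum_{u\notin X,\ v\in X}w(u,v),\qquad d^+(X)=d^-(V\setminus X).$$
The maximum flow from $u$ to $v$ is $\lambda(u,v)=\min\{d^-(X):v\in X,\ u\notin X\}$. The global minimum cut capacity is $\lambda(G)=\min_{u\ne v}\lambda(u,v)$.

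Both cut functions are submodular [20]:
$$d^\pm(X\cap Y)+d^\pm(X\cup Y)\le d^\pm(X)+d^\pm(Y).\tag{1}$$
Applying (1) for $d^-$ to $X$ and $V\setminus Y$ gives
$$d^-(X\setminus Y)+d^+(Y\setminus X)\le d^-(X)+d^+(Y).\tag{2}$$

### B. Random graph ensembles

Let $\mu$ be a probability distribution on $[1,q]$, and put $f(z)=\sum_i\mu(i)z^i$. We choose $n$ edges and give them independent capacities with law $\mu$. Absent edges have capacity zero. Three ensembles are considered.

| Ensemble | Uniform choice of edges | Pair enumerator $F(z,\bar z)$ |
|---|---|---|
| Undirected | $n$ distinct unordered pairs | $1+yf(z\bar z)$ |
| Directed | $n$ distinct ordered pairs | $(1+yf(z))(1+yf(\bar z))$ |
| Oriented | $n$ distinct unordered pairs, each with a direction | $1+y(f(z)+f(\bar z))/2$ |

The first is the ensemble of [1]. The third consists of tournaments when $n=\binom k2$. The independent variables $z$ and $\bar z$ mark the capacities in the two directions of a pair, and $y$ marks edges.

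Give a network the weight $\prod_{\{u,v\}}[z^{w(u,v)}\bar z^{w(v,u)}]F$. If $Z(y)$ is the total weight of the networks in an event $\mathcal A$, then
$$\Pr[\mathcal A]=\frac{[y^n]Z(y)}{[y^n]F(1,1)^{\binom k2}}.\tag{3}$$

### C. Demands and thin sets

Fix $\delta\ge1$. Each vertex $v\ne s$ has a *demand* $r_v\in[0,\delta]$. A vertex of demand zero is a *relay*. We study the following events $\mathcal A$.

- **Case (a).** The ensemble is undirected and the demands are arbitrary. The event is that $\lambda(s,v)\ge r_v$ for all $v\ne s$.
- **Case (b).** The ensemble is any of the three. Either all demands equal $\delta$ (broadcast), or one equals $\delta$ and the others are zero ($s$-$t$). The event is the same as in (a).
- **Case (c).** The ensemble is any of the three, and all demands equal $\delta$. The event is that $\lambda(G)\ge\delta$.

Multicast at rate $\delta$ is Case (a) with demands in $\{0,\delta\}$. The event studied in [1] is Case (a) with all demands equal to $\delta$.

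For $X\subseteq V\setminus\{s\}$, let $r(X)=\max_{v\in X}r_v$, with $r(\emptyset)=0$. In Cases (a) and (b), call $X$ *thin* if $d^-(X)<r(X)$. In Case (c), call it thin if $\min\{d^-(X),d^+(X)\}<r(X)$. In every case, $\mathcal A$ holds exactly when there is no thin set.

A thin set is *minimal* if no proper subset of it is thin. A non-empty family of sets is *connected* if its intersection graph is connected.

**Lemma 1.** In Cases (a)–(c), the union of a connected family of minimal thin sets is thin.

*Proof.* Call $v\in X$ a *top vertex* of $X$ if $r_v=r(X)$. Call an ordering $X_1,\dots,X_p$ of the family *good* if each $X_i$ with $i\ge2$ has a top vertex in $U_{i-1}=X_1\cup\dots\cup X_{i-1}$.

Suppose first that there is a good ordering and that $d^-(X_i)<r(X_i)$ for all $i$. If $X_i\not\subseteq U_{i-1}$, then $U_{i-1}\cap X_i$ is a proper subset of $X_i$ with the same value of $r$. By minimality,
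$$d^-(U_{i-1}\cap X_i)\ge r(X_i)>d^-(X_i).$$
Hence (1) gives $d^-(U_i)\le d^-(U_{i-1})$. This inequality is trivial if $X_i\subseteq U_{i-1}$. Therefore
$$d^-(U_p)\le d^-(X_1)<r(X_1)\le r(U_p),$$
and the union is thin. In Case (c), the same argument works with $d^+$ in place of $d^-$. It remains to verify the two assumptions.

*Case (b).* Order the family so that each set after the first meets an earlier one. In broadcast, every vertex is a top vertex. In the $s$-$t$ case, every thin set contains the sink. Thus the ordering is good.

*Case (c).* The same ordering is good. Let $X$ and $Y$ be distinct members that intersect. Then $X\setminus Y$ and $Y\setminus X$ are non-empty proper subsets of $X$ and $Y$, so the left side of (2) is at least $2\delta$. If $d^-(X)<\delta$, it follows that $d^+(Y)>\delta$, and so $d^-(Y)<\delta$. By connectedness, either all members have $d^-<\delta$ or all have $d^+<\delta$.

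*Case (a).* Here $d^-=d^+$. Suppose that a member $X$ meets a member $Y$ but contains no top vertex of $Y$. We claim that all top vertices of $X$ lie in $Y$, which also implies $r(X)<r(Y)$. Otherwise we would have $r(X\setminus Y)=r(X)$ and $r(Y\setminus X)=r(Y)$. By minimality, the left side of (2) would be at least $r(X)+r(Y)$, which exceeds the right side. This proves the claim.

Choose $X_1$ with the largest value of $r$, and extend a good ordering as far as possible. Suppose that some members remain. One of them, say $Y$, meets a chosen set, and no chosen set contains a top vertex of $Y$. Let $X_i$ be the earliest set meeting $Y$. By the claim, $r(X_i)<r(Y)$, so $i\ge2$. Also by the claim, all top vertices of $X_i$ lie in $Y$. One of them lies in an earlier set, which therefore meets $Y$. This contradicts the choice of $i$. ∎

Let $g(U)$ be the indicator that $U$ has no thin subset. For non-empty $X\subseteq V\setminus\{s\}$, define
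$$\omega(X)=\sum_{\mathcal C}(-1)^{|\mathcal C|-1},$$
where $\mathcal C$ ranges over the connected families of minimal thin sets with union $X$.

A function of the network is *local to $X$* if it depends only on the network obtained by merging all vertices outside $X$ into $s$. Parallel capacities are added in this merging.

**Lemma 2.** In Cases (a)–(c), the functions $g(X)$ and $\omega(X)$ are local to $X$. If $X$ is thin, then $g(X)=0$. If $X$ is not thin, then $\omega(X)=0$. Moreover,
$$g(U)=\sum_{\mathcal F}\prod_{X\in\mathcal F}(-\omega(X)),\tag{4}$$
where $\mathcal F$ ranges over the families of pairwise disjoint non-empty subsets of $U$, including the empty family.

*Proof.* Merging preserves $d^\pm(Y)$ for all $Y\subseteq X$, which gives locality. The assertion on $g$ is immediate, and the assertion on $\omega$ follows from Lemma 1. By inclusion–exclusion, $g(U)=\sum_{\mathcal M}(-1)^{|\mathcal M|}$, summed over all families $\mathcal M$ of minimal thin subsets of $U$. Splitting $\mathcal M$ into its connected components, whose unions are disjoint, gives (4). ∎

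## III. Ensemble Average and Accumulate Distribution

We now average (4) over the ensemble. Disjoint sets share the edges between them, so the average does not factor in the ordinary sense. We first construct a product for which it does.

### A. Preparation

Replacing each capacity $w$ by $\min\{w,\delta\}$ does not change which sets are thin. We therefore impose the relations $z^{\delta+1}=z^\delta$ and $\bar z^{\delta+1}=\bar z^\delta$. Expanding in powers of $y$, write
$$\log F=\sum_{\tau=(i,j)\in\mathcal T}a_\tau z^i\bar z^j .\tag{5}$$
Each $a_\tau$ is a power series in $y$ without constant term.

The set $\mathcal T$ of *types* is a subset of $[0,\delta]^2\setminus\{(0,0)\}$. It consists of the pairs $(j,j)$ in the undirected ensemble, the pairs $(j,0)$ and $(0,j)$ in the directed ensemble, and all pairs in the oriented ensemble. For $\tau=(i,j)$, put $\bar\tau=(j,i)$, so that $a_{\bar\tau}=a_\tau$. For $\alpha\in\mathbb Z_{\ge0}^{\mathcal T}$, put
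$$\bar\alpha_\tau=\alpha_{\bar\tau},\qquad |\alpha|^-=\sum i\,\alpha_{(i,j)},\qquad |\alpha|^+=\sum j\,\alpha_{(i,j)}.$$

A *strand* between $u$ and $v$ has a type $\tau=(i,j)$ at $v$ and the type $\bar\tau$ at $u$. It adds $i$ to $w(u,v)$ and $j$ to $w(v,u)$. A *diagram* specifies, for each pair of vertices, the vector $\beta$ of the numbers of strands of each type. Its weight is the product of $a^\beta/\beta!$ over the pairs.

Exponentiating (5) gives
$$\sum_\beta\frac{a^\beta}{\beta!}z^{|\beta|^-}\bar z^{|\beta|^+}=F.$$
Thus diagrams and networks give the same total weight to each assignment of truncated capacities. In particular, $Z(y)$ is the total weight of the diagrams with no thin set.

Introduce variables $\phi=(\phi_\tau)_{\tau\in\mathcal T}$, and let $\Phi=\sum_\tau\phi_\tau$. For a function $h$ local to $X$, define
$$\langle h\rangle_X=\sum_{\text{diagrams on }X\cup\{s\}}h\ \prod_{\{u,v\}\subseteq X}\frac{a^{\beta_{uv}}}{\beta_{uv}!}\ \prod_{v\in X}\frac{\phi^{\beta_{sv}}}{\beta_{sv}!}.$$
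Here $\beta_{sv}$ counts the strands between $s$ and $v$ by their type at $v$. We will use three immediate facts:

- A single vertex has $\langle1\rangle_{\{v\}}=e^\Phi$.
- Setting $\phi=a$ restores the weight of a diagram.
- Every diagram contributing to the coefficient of $\phi^\alpha$ has $d^\pm(X)=|\alpha|^\pm$.

For power series $A$ and $B$ in $y$ and $\phi$, define
$$A*B=\sum_\beta\frac{a^\beta}{\beta!}\,(\partial^\beta A)(\partial^{\bar\beta}B),\tag{6}$$
where the derivatives are taken in $\phi$. The sum converges formally because $y^{|\beta|}$ divides $a^\beta$. With $\Delta=\frac12\sum_\tau a_\tau\partial_\tau\partial_{\bar\tau}$, the Leibniz rule gives
$$A*B=e^{\Delta}\big((e^{-\Delta}A)(e^{-\Delta}B)\big).\tag{7}$$
Hence $*$ is commutative and associative, with unit $1$. We write $\exp_*$ for the exponential series formed with this product.

**Lemma 3.** Let $X_1$ and $X_2$ be disjoint subsets of $V\setminus\{s\}$, and let $h_i$ be local to $X_i$. Then $h_1h_2$ is local to $X_1\cup X_2$, and
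$$\langle h_1h_2\rangle_{X_1\cup X_2}=\langle h_1\rangle_{X_1}*\langle h_2\rangle_{X_2}.$$

*Proof.* Locality is clear. Differentiating $\langle h\rangle_X$ in $\phi_\tau$ amounts to evaluating $h$ after adding one strand of type $\tau$ between $X$ and $s$, and summing over its endpoint in $X$. Thus $\partial^\beta$ adds $|\beta|$ distinguishable strands and sums over all their endpoints.

By the multinomial theorem, the strands between $X_1$ and $X_2$ can be summed over in two steps. First choose their total multiplicity vector $\beta$, as seen from $X_1$, with weight $a^\beta/\beta!$. Then choose both endpoints of each strand. For $h_1$, these strands act as additional strands to $s$ with multiplicities $\beta$. For $h_2$, they act in the same way with multiplicities $\bar\beta$. Given $\beta$, the choices on the two sides are independent. The sum is therefore (6). ∎

### B. Exact accumulate distribution

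Let $k_i$ be the number of vertices of demand $i$, and let $\mathbf k=(k_0,\dots,k_\delta)$, so that $|\mathbf k|=k-1$. Introduce variables $x_0,\dots,x_\delta$ with the relations $x_i^{k_i+1}=0$. Put $\sigma=x_0+\dots+x_\delta$.

For $\kappa\le\mathbf k$, let $r(\kappa)=\max\{i:\kappa_i>0\}$, with $r(0)=0$. In Cases (a) and (b), call the monomial $x^\kappa\phi^\alpha$ *thin* if $|\alpha|^-<r(\kappa)$. In Case (c), call it thin if $\min\{|\alpha|^-,|\alpha|^+\}<r(\kappa)$. Let $\Pi$ be the linear operator that keeps the thin monomials and deletes the others. Its action on the coefficient of $x^\kappa$ is written $\Pi_\kappa$.

We can now state the main formula.

**Theorem 1.** In each of Cases (a)–(c), there is a unique series $P=\sum_\kappa P_\kappa x^\kappa$ such that
$$\Pi P=P\quad\text{and}\quad\Pi W=0,\qquad\text{where } W=\exp_*(\sigma e^\Phi-P).\tag{8}$$
It is given by $P_0=0$ and
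$$P_\kappa=\Pi_\kappa\,[x^\kappa]\exp_*\Big(\sigma e^\Phi-\sum_{|\nu|<|\kappa|}P_\nu x^\nu\Big).\tag{9}$$
The probability of the event $\mathcal A$ is
$$\Pr[\mathcal A]=\frac{\mathbf k!\,[y^nx^{\mathbf k}]\,W|_{\phi=a}}{[y^n]F(1,1)^{\binom k2}}.\tag{10}$$

*Proof.* No monomial with $\kappa=0$ is thin, so (8) forces $P_0=0$. For $\kappa\ne0$, the coefficient $[x^\kappa]W$ equals $-P_\kappa$ plus the coefficient to which $\Pi_\kappa$ is applied in (9). Applying $\Pi_\kappa$ shows that (8) implies (9). This proves uniqueness.

For existence, let $X_\kappa$ be any set with $\kappa_i$ vertices of demand $i$. Put
$$P=\sum_{\kappa\ne0}\langle\omega(X_\kappa)\rangle_{X_\kappa}\frac{x^\kappa}{\kappa!},\qquad W=\sum_\kappa\langle g(X_\kappa)\rangle_{X_\kappa}\frac{x^\kappa}{\kappa!}.$$
By symmetry, the choice of $X_\kappa$ does not matter. In a diagram that contributes to $x^\kappa\phi^\alpha$, the set $X_\kappa$ is thin exactly when this monomial is thin. Lemma 2 therefore gives $\Pi P=P$ and $\Pi W=0$.

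Apply Lemma 3 repeatedly to (4). The term of a family $\mathcal F$ becomes a $*$-product. It has a factor $-\langle\omega(X)\rangle_X$ for each $X\in\mathcal F$, and a factor $e^\Phi$ for each uncovered vertex. The exponential formula for labeled sets [13] gives
$$W=\exp_*(\sigma e^\Phi)*\exp_*(-P)=\exp_*(\sigma e^\Phi-P).$$
Thus (8) holds. Finally, $\mathbf k!\,[x^{\mathbf k}]W|_{\phi=a}$ is the total weight of the diagrams on $V$ with no thin set. It equals $Z(y)$, and (3) gives (10). ∎

## IV. Complexity of Evaluation

From now on $\mu$ is rational. All algorithms are deterministic and exact. The time bounds omit a factor polynomial in the bit length of $\mu$.

It is enough to count arithmetic operations, for the following reason. Each algorithm below divides only by numbers known in advance. These are integers of size polynomial in $k$ and $\delta$ and, in Theorem 3, polynomially many rationals $a_j(y)\ne0$ of polynomial bit length. If $M$ is a common denominator of $\mu$, then $(2M)^n[y^n]Z$ is an integer between $0$ and $(2M)^n2^{k^2}$. We can therefore run the algorithm modulo polynomially many primes, avoiding those that occur in $2M$ or in the divisors. The Chinese remainder theorem recovers the answer.

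### A. Fixed threshold

In Case (c), a thin set may have arbitrarily many strands in one direction, so $P_\kappa$ is an infinite series in $\phi$. The next proof gives it a finite representation.

**Theorem 2.** In Cases (a)–(c), $\Pr[\mathcal A]$ can be computed in time $k^{O(\delta)}$ for the undirected and directed ensembles, and in time $k^{O(\delta^2)}$ for the oriented ensemble.

*Proof.* Work modulo $y^{n+1}$, and let $D=|\mathcal T|\ge\delta$. Write $\Phi=\Phi_1+\Phi_2+\Phi_3$, where the three terms collect the variables of types $(i,0)$, of types $(0,j)$, and of the remaining types. Let $\mathcal S(m,d)$ be the span, with coefficients in $\mathbb Q[y]/(y^{n+1})$, of the functions
$$\phi^\alpha e^{l_1\Phi_1+l_2\Phi_2+l_3\Phi_3},\qquad|\alpha|\le d,\quad l_1,l_2,l_3\in[0,m].$$

For polynomials $p,p'$ and vectors $\ell,\ell'$, formula (6) gives
$$(pe^{\ell\cdot\phi})*(p'e^{\ell'\cdot\phi})=e^{(\ell+\ell')\cdot\phi}\exp\Big(\sum_\tau a_\tau(\partial_\tau+\ell_\tau)(\partial'_{\bar\tau}+\ell'_{\bar\tau})\Big)\,p(\phi)p'(\phi')\Big|_{\phi'=\phi},$$
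where $\partial'$ acts on $\phi'$. Hence $\mathcal S(m,d)*\mathcal S(m',d')\subseteq\mathcal S(m+m',d+d')$.

For $r\le\delta$, let $\Pi^\pm$ keep the monomials with $|\alpha|^\pm<r$. The operator $\Pi^-$ commutes with multiplication by $e^{l_2\Phi_2}$. It uses only the terms of $e^{l_1\Phi_1+l_3\Phi_3}$ of degree less than $\delta$. Therefore it maps $\mathcal S(m,d)$ into $\mathcal S(m,d+\delta)$, and by symmetry so does $\Pi^+$. Each $\Pi_\kappa$ has the form $\Pi^-$ or $\Pi^-+\Pi^+-\Pi^-\Pi^+$, so it raises $d$ by at most $2\delta$.

We claim that $P_\kappa\in\mathcal S(m,(4m-2)\delta)$, where $m=|\kappa|$. For $m=1$, this follows from $e^\Phi\in\mathcal S(1,0)$. For $m\ge2$, every product in (9) has at least two factors. By induction it lies in $\mathcal S(m,(4m-4)\delta)$ before $\Pi_\kappa$ is applied. This proves the claim.

All coefficients in the computation thus lie in $\mathcal S(k-1,4k\delta)$. This space has at most $k^3\binom{4k\delta+D}{D}=k^{O(D)}$ generators, and there are at most $k^{\delta+1}$ monomials $x^\kappa$. By the explicit rules above, each product, each projection and the final substitution $\phi=a$ takes $k^{O(D)}$ operations. The same bound therefore holds for (9) and (10). In the three ensembles, $D$ equals $\delta$, $2\delta$ and $\delta^2+2\delta$. ∎

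Take $q=1$ in Case (c). Theorem 2 then counts labeled $\delta$-edge-connected graphs, $\delta$-arc-strong digraphs and $\delta$-arc-strong oriented graphs, including tournaments, by vertices and edges. The time is polynomial for each fixed $\delta$.

### B. Undirected ensemble

We next remove $\delta$ from the exponent of $k$ when the demands take boundedly many values. Write $j$ for the type $(j,j)$. The *weighted degree* of $\phi^\alpha$ is $\|\alpha\|=\sum_jj\alpha_j$. By the standard bound on integer partitions, there are $2^{O(\sqrt d)}$ monomials of weighted degree at most $d$.

Let $K=\mathbb Q[x_0,\dots,x_\delta]/(x_i^{k_i+1})_i$. Given rational numbers $a_1,\dots,a_{\delta-1}$ and $H\in K[\phi_1,\dots,\phi_{\delta-1}]$, put
$$\mathsf G[H]=(e^\Delta H)(0),\qquad\Delta=\tfrac12\sum_{j<\delta}a_j\partial_j^2.$$
This is a formal Gaussian expectation with independent coordinates, whose variances $a_j$ may be negative. It satisfies
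$$\mathsf G[\phi_jH]=a_j\mathsf G[\partial_jH].\tag{11}$$

**Lemma 4.** Let $Q,h\in K[\phi_1,\dots,\phi_{\delta-1}]$. Assume that $Q$ has weighted degree less than $\delta$, that $Q|_{x=0}=0$, and that $h$ has weighted degree at most $\delta^2$. Then $\mathsf G[he^Q]$ can be computed with $2^{O(\delta)}(k\dim K)^{O(1)}$ arithmetic operations.

*Proof.* If $a_j=0$, we may set $\phi_j=0$ and omit the index $j$. For the remaining indices, put $b_j=\lceil\delta/j\rceil\ge2$. With a new variable $t$, define
$$L(H)=\mathsf G\Big[H\exp\Big(Q+t\sum_j\frac{\phi_j^{b_j+1}}{b_j+1}\Big)\Big]\in K[[t]].$$
We need $L(h)$ at $t=0$. By (11),
$$t\,L(\phi_j^{b_j}H)=L\big(a_j^{-1}\phi_jH-\partial_jH-H\,\partial_jQ\big).\tag{12}$$
If $H$ is a monomial, every monomial on the right has smaller weighted degree than $\phi_j^{b_j}H$. This holds because $jb_j\ge2j$ and $jb_j\ge\delta$.

Call $\phi^\beta$ *reduced* if $\beta_j<b_j$ for all $j$. A reduced monomial has weighted degree at most $(\delta-1)^2$. The number of reduced monomials is at most
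$$\prod_{j=1}^{\delta-1}\frac{\delta-1+j}{j}=\binom{2\delta-2}{\delta-1}<4^\delta.$$
Let $\mathbf L$ be the vector of their values under $L$.

Process the $2^{O(\delta)}$ monomials $\phi^\gamma$ with $\|\gamma\|\le\delta^2$ in order of weighted degree. By (12), each $t^{\|\gamma\|}L(\phi^\gamma)$ can be expressed as a linear combination of the entries of $\mathbf L$. The coefficients lie in $K[t]$ and have degree at most $\|\gamma\|$. We store all these expressions.

Let $\vartheta=\sum_ix_i\,\partial/\partial x_i$, which is a derivation of $K$. For reduced $\phi^\beta$, we have $\vartheta L(\phi^\beta)=L(\phi^\beta\,\vartheta Q)$, and the argument on the right has weighted degree at most $\delta^2$. The stored expressions therefore give a matrix $C$ over $K[t]$ with
$$t^{\delta^2}\vartheta\mathbf L=C\mathbf L,\qquad C|_{x=0}=0.$$
Taking homogeneous parts in $x$, we obtain
$$m\,t^{\delta^2}\mathbf L_m=\sum_{i=1}^mC_i\mathbf L_{m-i},\qquad m\in[1,k-1].\tag{13}$$

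Since $Q$ vanishes at $x=0$, each entry of $\mathbf L_0$ is a product of one-variable expectations. These are explicit: odd moments vanish, and $\mathsf G[\phi_j^{2i}]=(2i-1)!!\,a_j^i$. Compute $\mathbf L_0$ modulo $t^{k\delta^2+1}$. Then (13) gives $\mathbf L_m$ modulo $t^{(k-m)\delta^2+1}$, so all of $\mathbf L$ is known modulo $t^{\delta^2+1}$.

The stored expressions now give $t^{\delta^2}L(h)$ to the same precision. Its coefficient of $t^{\delta^2}$ is $\mathsf G[he^Q]$. All tables have $2^{O(\delta)}$ entries, and each entry is a polynomial over $K$ of degree at most $k\delta^2$. The operation bound follows. ∎

**Theorem 3.** In Case (a), suppose that the demands take at most $c$ distinct values. Then $\Pr[\mathcal A]$ can be computed in time $2^{O(\delta)}k^{O(c)}$. In particular, the following hold for the undirected ensemble.

1. For any set of sinks, the probability that the multicast capacity is at least $\delta$ can be computed in time $2^{O(\delta)}k^{O(1)}$.
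2. The whole distribution of $\lambda(G)$ can be computed in time $2^{O(qn/k)}k^{O(1)}$. This is polynomial when $qn=O(k\log k)$.

*Proof.* We have $\sum_{j\le\delta}a_j=\log(1+y)$. For $j<\delta$, the series $a_j=[z^j]\log(1+yf(z))$ is a polynomial in $y$. By (6) and Taylor's formula, $e^{l\Phi}*B=e^{l\Phi}B(\phi+la)$ for any $B$. In particular, the $l$-th $*$-power of $e^\Phi$ is $(1+y)^{\binom l2}e^{l\Phi}$. Taking $B=\exp_*(-P)$, we obtain
$$W=\sum_{l=0}^{k-1}\frac{\sigma^l}{l!}(1+y)^{\binom l2}e^{l\Phi}B(\phi+la),\tag{14}$$
$$W|_{\phi=a}=\sum_{l=0}^{k-1}\frac{\sigma^l}{l!}(1+y)^{\binom{l+1}2}B((l+1)a).\tag{15}$$
Formula (14) also holds when $P$ is replaced by a partial sum, as in (9).

Every $P_\kappa$ has weighted degree less than $\delta$ and does not contain $\phi_\delta$. By induction using (9) and (14), its coefficients are polynomials in $y$. We may thus run the recursion separately at each $y\in[0,\binom k2]$, and then recover the polynomial $Z(y)$ by interpolation.

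Fix such a value of $y$. Each of the $k-1$ stages of (9), and the final evaluation (15), requires only the values $(\partial^\alpha B)(la)$ with $\|\alpha\|<\delta$ and $l\le k$. Here $B$ is formed from the part of $P$ already computed. By (7),
$$(\partial^\alpha B)(la)=\mathsf G[\partial^\alpha e^Q],\qquad Q(\phi)=-(e^{-\Delta}P)(\phi+la).$$
The polynomial $Q$ has weighted degree less than $\delta$ and vanishes at $x=0$. Moreover, $\partial^\alpha e^Q=he^Q$, where $h$ is found by repeated differentiation and has weighted degree at most $\delta^2$. Lemma 4 applies, and $\dim K\le k^c$. This proves the time bound.

Statement 1 is the case $c\le2$. Statement 2 follows because $\lambda(G)$ is at most the smallest total capacity at a vertex, which is at most $2qn/k$. ∎

### C. Directed ensemble

In Case (b) for the directed ensemble, the product $*$ reduces to a shift of variables.

**Theorem 4.** In the directed ensemble, the probability that the $s$-$t$ capacity is at least $\delta$ can be computed in time $2^{O(\sqrt\delta)}k^{O(1)}$. The same holds for the broadcast capacity $\min_{v\ne s}\lambda(s,v)$.

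*Proof.* Let $\psi=(\phi_{(j,0)})_j$ and $b=(a_{(j,0)})_j$, so that $\sum_jb_j=\log(1+y)$. Use $\Phi_1$ and $\Phi_2$ as in Theorem 2. A strand directed from $X$ to $s$ affects no value $d^-(Y)$ with $Y\subseteq X$. By the proof of Theorem 1, it follows that $P_\kappa=p_\kappa(\psi)e^{|\kappa|\Phi_2}$, where $p_\kappa$ is a polynomial of weighted degree less than $\delta$.

By (6), any series $p$ and $p'$ satisfy
$$\big(p(\psi)e^{m\Phi_2}\big)*\big(p'(\psi)e^{m'\Phi_2}\big)=p(\psi+m'b)\,p'(\psi+mb)\,e^{(m+m')\Phi_2}.$$
Consequently, for $m=|\kappa|\ge1$,
$$[x^\kappa]W=e^{m\Phi_2}\,[x^\kappa]\exp\Big(\sigma(1+y)^{m-1}e^{\Phi_1}-\sum_{0\ne\nu\le\kappa}p_\nu\big(\psi+(m-|\nu|)b\big)x^\nu\Big).\tag{16}$$
The exponential here is the ordinary one.

To obtain $p_\kappa$ from (9), omit the term $\nu=\kappa$ and evaluate this exponential modulo $y^{n+1}$ and modulo the monomials in $\psi$ of weighted degree at least $\delta$. There remain $2^{O(\sqrt\delta)}$ monomials in $\psi$ and at most $2k$ monomials in $x$. Finally, substitute $\psi=b$ and $e^{\Phi_1}=e^{\Phi_2}=1+y$ in (16) with $\kappa=\mathbf k$. This gives (10) within the stated time. ∎

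## V. Numerical Examples

We check Theorem 1 on two cases that can also be counted by hand. No computer experiments are reported.

*Multicast with relays.* Take Case (a) with $\delta=2$ and demands in $\{0,2\}$. Then $P=p_0+p_1\phi_1$. Put
$$\Gamma(\xi)=\sum_l(1+y)^{\binom l2}\frac{\xi^l}{l!},\qquad R(\xi)=\frac{\xi\,\Gamma'(\xi)}{\Gamma(\xi)}.$$
Equations (8), (14) and (15) reduce to
$$\xi=\sigma e^{-a_1p_1},\qquad p_1=R(\xi)-R(x_0),\qquad W|_{\phi=a}=e^{-a_1p_1}\,\Gamma(x_0)\,\frac{\Gamma'(\xi)}{\Gamma(\xi)},$$
where $a_1=y\mu(1)$. For unit weights, two sinks and one relay, expansion gives
$$Z(y)=y^3+6y^4+6y^5+y^6.$$
Thus rate 2 is achievable with probability $1/20$ when $n=3$, and with probability $2/5$ when $n=4$. The six graphs with $n=4$ are the three 4-cycles and the three triangles with a pendant relay.

*Global cut of a digraph.* Take Case (c) in the directed ensemble with $k=3$ and $\delta=1$. Put $A=(e^{\Phi_1}-1)(e^{\Phi_2}-1)$ and $\eta=1+y$. Theorem 1 says that $Z$ is obtained from $A*A$ by deleting the thin monomials and setting $e^{\Phi_1}=e^{\Phi_2}=\eta$. The result is
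$$Z=\eta^2(\eta^2-1)^2-4\eta(\eta^2-1)(\eta-1)+2(\eta+1)(\eta-1)^2=2y^3+9y^4+6y^5+y^6.$$
This lists the 18 strongly connected digraphs on three labeled vertices by their number of arcs.

## VI. Conclusion

We have obtained an exact formula for the accumulate distribution that was bounded in [1]. The same formula gives the joint distribution of all maximum flows from a source in the undirected ensemble. It also gives the $s$-$t$, broadcast and global minimum cut distributions in the directed and oriented ensembles. Each probability can be evaluated in polynomial time for a fixed threshold. For undirected multicast, the time remains polynomial for thresholds of order $\log k$.

Two problems are left open. The first is directed multicast with relays and several sinks, where Lemma 1 fails. For example, let $\delta=2$, and let the only arcs be unit arcs from the source and from a relay $v$ to each of two sinks $t_1,t_2$. Then $\{v,t_1\}$ and $\{v,t_2\}$ are minimal thin sets, but their union is not thin. The second problem is whether $\delta$ can be removed from the exponent of $k$ for the global minimum cut of a digraph.
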